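# A short proof of the iteration bounds for interior-point methods with Standard Kernel Functions for $P_*(\kappa)$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay, E.-Nagy, Lesaja, Rigó and Varga obtained long-step and short-step iteration bounds for a kernel-based interior-point method for $P_*(\kappa)$-Linear Complementarity Problems. Their method starts from a strictly feasible point near the central path, takes a default steplength, and uses a Standard Kernel Function with a rational or an exponential barrier term. We give a short, self-contained proof of their theorem. The two extremal problems behind the earlier analysis are replaced by the monotonicity of $\psi(t)/(t-1)^2$, where $\psi$ is the kernel function. The analysis of the steplength is replaced by a single Taylor estimate. Two of the defining conditions of Standard Kernel Functions are not needed.

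**Key words.** Linear complementarity problems, $P_*(\kappa)$-matrix, Interior-point methods, Kernel functions, Iteration bounds

**JEL codes.** C61

## 1. Introduction

For $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the Linear Complementarity Problem (LCP) asks for vectors $x$ and $s$ with
$$s=Mx+q,\qquad x,s\ge 0,\qquad xs=0. \tag{1.1}$$
The theory of Interior-Point Methods (IPMs) for LCPs with a $P_*(\kappa)$-matrix goes back to Kojima *et al.* [5].

In a kernel-based IPM, one univariate function $\psi$ determines both the search direction and the barrier function $\Psi$ that measures proximity to the central path. Peng *et al.* [9] used self-regular kernel functions to improve the complexity of long-step methods. Bai *et al.* [2] introduced Eligible Kernel Functions (EKFs) for linear optimization, and Amini and Peyghami [1] gave a simplified analysis for a particular family of kernels in that setting. The analysis of [2] was extended to $P_*(\kappa)$-LCPs by Lesaja and Roos [6] and by El Ghami and Steihaug [4]. Recently, Ma *et al.* [7] gave a simple analysis, and an improved dependence on $\kappa$, for a method with Newton steps. Their analysis does not concern general kernel directions.

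Darvay *et al.* [3] singled out the Standard Kernel Functions (SKFs) among the EKFs and found closed-form iteration bounds for them [3, Theorem 4.1]. Theirs is the only proof of this theorem that we know. It combines estimates for the inverse functions of $\psi$ and $-\frac12\psi'$ with three substantial results quoted from [2, 6]:

* The decrease of $\Psi$ in one step [3, Lemma 4.9]. It is derived from a differential inequality, a worst-case solution of an implicit condition on the steplength, and a comparison of that solution with the default steplength.
* A lower bound on $\|\nabla\Psi\|$ [3, Lemma 4.7]. It is derived by solving a constrained minimization problem in $n$ variables.
* An upper bound on $\Psi$ after an update of the barrier parameter [3, Lemma 4.12]. It is derived by solving a constrained maximization problem in $n$ variables, with the help of condition (EKF-d) below.

Our goal is to prove the theorem without quoting any of these results. For the first, we observe that the default step stays in a region where $\psi''$ is at most the number that defines the step, so Taylor's formula suffices. The two extremal problems need not be solved at all: the estimates required of them follow in a few lines because $\psi(t)/(t-1)^2$ is decreasing. The inverse function of $\psi$ and conditions (EKF-d) and (SKF-e) drop out of the analysis.

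Several short ingredients come from earlier work and are proved again where they occur. Inequality (4.4) is from [5, Lemma 3.4]. The use of exponential convexity and the telescoping of a power of $\Psi$ are from [9, 2]. The use of (EKF-c) and the comparison of $\psi$ with $\frac12\psi''(1)(t-1)^2$ are from [2]. The way (SKF-a) and (SKF-b) are combined is from [3]. The quadratic upper bound in Lemma 4.2 and the convexity bound that ends Lemma 4.3 are standard tools for gradient methods [8].

Sections 2 and 3 describe the method and the kernel functions. Section 4 states and proves the theorem, and Section 5 contains concluding remarks. The Appendix, which the proof does not use, discusses the constants hidden in the $O$-notation.

Products, quotients and square roots of vectors are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e$ for the all-one vector.

## 2. The generic IPM for $P_*(\kappa)$-LCP

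Throughout, $\kappa\ge0$ and $M$ is a $P_*(\kappa)$-matrix, that is,
$$x^TMx\ \ge\ -4\kappa\sum_{i:\ x_i(Mx)_i>0}x_i(Mx)_i\qquad\text{for all }x\in\mathbf R^n. \tag{2.1}$$
A pair $(x,s)$ is *strictly feasible* if $s=Mx+q$ and $x,s>0$.

A *kernel function* is a twice continuously differentiable function $\psi:(0,\infty)\to[0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at $0$ and at $\infty$. For a strictly feasible pair and $\mu>0$, put
$$v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \delta(v)=\tfrac12\|\nabla\Psi(v)\|.$$
The search direction solves
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{2.2}$$
On $(0,1]$ the function $-\frac12\psi'$ decreases from $\infty$ to $0$. Let $\rho$ be its inverse. The default steplength is
$$\tilde\alpha=\frac{1}{(1+2\kappa)\,\psi''(\rho(2\delta(v)))}. \tag{2.3}$$
The following method, called the *Algorithm*, is [3, Algorithm 2.1].

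> **Algorithm 2.1.**
>
> **Input:** a kernel function $\psi$; parameters $\tau\ge1$, $\varepsilon>0$ and $0<\theta<1$; a strictly feasible pair $(x^0,s^0)$ with $\Psi(v^0)\le\tau$, where $\mu^0=(x^0)^Ts^0/n$ and $v^0=\sqrt{x^0s^0/\mu^0}$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu^0)$. While $n\mu\ge\varepsilon$, do the following.
>
> 1. (*Outer iteration*) Set $\mu:=(1-\theta)\mu$ and recompute $v$.
> 2. (*Inner iterations*) While $\Psi(v)>\tau$, solve (2.2), set $x:=x+\tilde\alpha\Delta x$ and $s:=s+\tilde\alpha\Delta s$, and recompute $v$.

An *$\varepsilon$-solution* is a strictly feasible pair that meets the stopping rule: $\Psi(v)\le\tau$ and $n\mu<\varepsilon$. The *long-step* strategy takes $\tau=O(n)$ and $\theta=\Theta(1)$. The *short-step* strategy takes $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$. In both, as in [3], $\theta$ is bounded away from $1$.

## 3. Standard Kernel Functions

We keep the labels of [3].

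**Definition 3.1.** *A three times differentiable kernel function is an EKF if*
$$t\psi''(t)+\psi'(t)>0,\quad t<1, \tag{EKF-a}$$
$$\psi'''(t)<0,\quad t>0, \tag{EKF-b}$$
$$2\psi''(t)^2-\psi'(t)\psi'''(t)>0,\quad t<1, \tag{EKF-c}$$
$$\psi''(t)\psi'(\beta t)-\beta\psi'(t)\psi''(\beta t)>0,\quad t>1,\ \beta>1. \tag{EKF-d}$$
*An EKF is an SKF if, for some $p\in[0,1]$, $r\ge1$, $\eta\ge1$, $\sigma\ge0$, $c>0$ and an increasing function $g$,*
$$\psi'(t)\le\tfrac1r\big(1-g(t^{-\eta})\big),\quad t\le1, \tag{SKF-a}$$
$$\psi''(t)\le c\big(1-r\psi'(t)\big)t^{-\sigma},\quad t\le1, \tag{SKF-b}$$
$$\psi(t)\le\frac{t^{p+1}-1}{p+1},\quad t\ge1, \tag{SKF-c}$$
$$\psi'(t)\ge\begin{cases}t^p-1/t&\text{if }p<1,\\ t-1&\text{if }p=1,\end{cases}\qquad t\ge1, \tag{SKF-d}$$
$$\psi(t)\ge\frac{(t-1)^2}{2t},\quad t\ge1. \tag{SKF-e}$$

The barrier term is *rational* if $g(x)=x$ and *exponential* if $g(x)=e^{x-1}$. We consider $g$ on $[1,\infty)$, where its inverse is $\hat g(x)=x$ or $\hat g(x)=1+\ln x$, respectively.

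**Lemma 3.2.** *Let $\psi$ be a kernel function satisfying* (EKF-b) *and* (SKF-d).

*(i) There is a positive decreasing function $w$ on $(0,\infty)$ with $\sqrt{\psi(t)}=w(t)\,|t-1|$ and $w(1)^2=\frac12\psi''(1)$.*

*(ii) We have $\psi'(t)\ge t^{p-1}(t-1)$ for $t\ge1$, and $\psi''(1)\ge1$.*

*Proof.* (i) By Taylor's formula we may take
$$w(t)^2=\int_0^1(1-\xi)\,\psi''\big(1+\xi(t-1)\big)\,d\xi,$$
which is decreasing because $\psi''$ is.

(ii) For $p=1$ the first inequality is (SKF-d). For $p<1$ it follows from (SKF-d) and $1/t\le t^{p-1}$. Dividing by $t-1$ and letting $t\downarrow1$ gives the second. ∎

## 4. The complexity analysis of the *Algorithm*

Write $\nu=\sigma/\eta$, and define
$$\gamma=\begin{cases}1-\frac{p}{p+1}(1-\nu)&\text{if }g(x)=x,\\[2pt] \frac1{p+1}&\text{if }g(x)=e^{x-1},\end{cases}\qquad h(x)=\begin{cases}2r&\text{if }g(x)=x,\\ 1+\ln x&\text{if }g(x)=e^{x-1}.\end{cases}$$
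We also put
$$\bar\gamma=\min\{\gamma,1\},\qquad \Psi_0=\frac{2\tau+n\theta\min\{1,\theta\psi''(1)\}}{1-\theta}. \tag{4.1}$$

**Theorem 4.1.** *Let $M$ be a $P_*(\kappa)$-matrix, let $\psi$ be an SKF with a rational or an exponential barrier term, and let $0<\varepsilon<n\mu^0$. The* Algorithm *is well defined and finds an $\varepsilon$-solution after*
$$N\le 72(1+2\kappa)\,\frac{c}{\bar\gamma}\,r\,[h(2r\Psi_0)]^{\sigma/\eta}\,\Psi_0^{\bar\gamma}\left\lceil\frac1\theta\ln\frac{n\mu^0}{\varepsilon}\right\rceil \tag{4.2}$$
*inner iterations. In particular,*

*(i) with a long-step strategy,*
$$N=O\Big((1+2\kappa)\frac c\gamma\, r\,[h(rn)]^{\sigma/\eta}\,n^\gamma\ln\frac{n\mu^0}\varepsilon\Big);$$

*(ii) with a short-step strategy,*
$$N=O\Big((1+2\kappa)\frac c\gamma\, r\,[h(r\psi''(1))]^{\sigma/\eta}\,[\psi''(1)]^\gamma\sqrt n\,\ln\frac{n\mu^0}\varepsilon\Big).$$

*The statements remain true if* (EKF-d) *and* (SKF-e) *are not assumed.*

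Parts (i) and (ii) are [3, Theorem 4.1], where the logarithm is written for $\mu^0=1$. The $O$-bounds are meant for $n\mu^0/\varepsilon\ge2$. Their constants depend only on the constants of the strategy and on an upper bound for $\sigma/\eta$. The proof in [3] has the same dependence on $\sigma/\eta$, and the Appendix shows that it cannot be removed in general.

In the rest of this section, $K=1+2\kappa$, $\Psi=\Psi(v)$ and $G=\|\nabla\Psi(v)\|=2\delta(v)$. We denote by $v_+$ the vector $v$ after one inner iteration, and put $\Delta=\Psi(v)-\Psi(v_+)$.

### 4.1. Lower bound on $\Delta$

We begin with a single step.

**Lemma 4.2.** *Let $(x,s)$ be strictly feasible with $v\ne\mathbf e$, and let $\bar t=\rho(2\delta(v))$, so that $\psi'(\bar t)=-2G$. Then (2.2) has a unique solution, the next iterate is strictly feasible, and*
$$\Delta\ge\frac{\psi'(\bar t)^2}{16K\,\psi''(\bar t)}. \tag{4.3}$$

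*Proof.* For any $\Delta x$ and $\Delta s=M\Delta x$, put $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Then $d_xd_s=\Delta x\,(M\Delta x)/\mu$. Hence (2.1) and $4ab\le(a+b)^2$ give $d_x^Td_s\ge-\kappa\|d_x+d_s\|^2$, that is,
$$\|d_x\|^2+\|d_s\|^2\le K\|d_x+d_s\|^2. \tag{4.4}$$
The second equation of (2.2) reads $d_x+d_s=-\nabla\Psi(v)$. By (4.4), the homogeneous system has only the zero solution. So (2.2) has a unique solution, and it satisfies $\|d_x\|^2+\|d_s\|^2\le KG^2$.

Let $L=\psi''(\bar t)$. Then $\tilde\alpha=1/(KL)$, and $\psi''\le L$ on $[\bar t,\infty)$ by (EKF-b). Since $\psi'(v_i)\ge-G>\psi'(\bar t)$, we have $v_i>\bar t$ and
$$G\le\psi'(v_i)-\psi'(\bar t)\le L(v_i-\bar t).$$
For $d\in\{d_x,d_s\}$ it follows that $\tilde\alpha|d_i|\le G/L\le v_i-\bar t$. Thus all components of $v$ and of $v+\tilde\alpha d$ lie in $[\bar t,\infty)$, and Taylor's formula gives
$$\Psi(v+\tilde\alpha d)\le\Psi(v)+\tilde\alpha\,\nabla\Psi(v)^Td+\tfrac12L\tilde\alpha^2\|d\|^2. \tag{4.5}$$
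Moreover, the new iterates $x(v+\tilde\alpha d_x)/v$ and $s(v+\tilde\alpha d_s)/v$ are positive. They are feasible because $\Delta s=M\Delta x$, and $v_+=\sqrt{(v+\tilde\alpha d_x)(v+\tilde\alpha d_s)}$.

The inequality in (EKF-a) holds trivially for $t\ge1$, so $\xi\mapsto\psi(e^\xi)$ is convex. Hence $\psi(\sqrt{ab})\le\frac12(\psi(a)+\psi(b))$ for $a,b>0$. Averaging (4.5) over $d=d_x$ and $d=d_s$, we obtain
$$\Psi(v_+)\le\Psi(v)-\tfrac12\tilde\alpha G^2+\tfrac14KL\tilde\alpha^2G^2=\Psi(v)-\frac{G^2}{4KL},$$
which is (4.3). ∎

The next lemma replaces the first extremal problem.

**Lemma 4.3.** *For every $v>0$ we have $\|v-\mathbf e\|\le3\max\{1,\Psi\}^{1/(p+1)}$. If $\Psi\ge1$, then $G\ge\frac13\Psi^{p/(p+1)}$.*

*Proof.* Let $u=\|v-\mathbf e\|$. Every $v_i$ is at most $1+u$, so Lemma 3.2 gives
$$\Psi=\sum_{i=1}^n w(v_i)^2(v_i-1)^2\ge w(1+u)^2u^2=\psi(1+u)\ge\int_1^{1+u}t^{p-1}(t-1)\,dt\ge\tfrac12(1+u)^{p-1}u^2 .$$
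If $u>3$, then $1+u\le\frac43u$, and therefore $\Psi\ge\frac38u^{p+1}\ge(u/3)^{p+1}$. This proves the first claim. The second follows from it, because convexity and $\Psi(\mathbf e)=0$ give $\Psi\le\nabla\Psi(v)^T(v-\mathbf e)\le Gu$. ∎

We can now count the inner iterations.

**Lemma 4.4.** *Let $A=72Kcr\,h(2r\Psi_0)^\nu$. An inner loop that starts with $\Psi\le\Psi_0$ has at most $A\Psi_0^{\bar\gamma}/\bar\gamma$ iterations.*

*Proof.* By Lemma 4.2, $\Psi$ decreases along the loop, so each iteration starts with $1<\Psi\le\Psi_0$.

Let $0<z\le3G$. Define $t\in[\bar t,1)$ by $\psi'(t)=-\frac23z$, and put $y=1-r\psi'(t)=1+\frac23rz$. Condition (SKF-a) gives $t^{-\eta}\le\hat g(y)$, and then (SKF-b) gives $\psi''(t)\le cy\,\hat g(y)^\nu$. By (EKF-c), the function $(\psi')^2/\psi''$ has a negative derivative on $(0,1)$. We may therefore replace $\bar t$ by $t$ in (4.3), which yields
$$\Delta\ge\frac{z^2}{36Kc\,y\,\hat g(y)^\nu}. \tag{4.6}$$

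Take $z=\Psi^{p/(p+1)}$, except in the rational case with $\nu>1$, where we take $z=1$. By Lemma 4.3, $1\le z\le3G$. Hence $y\le2rz$ and
$$\Delta\ge\frac{z}{72Kcr\,\hat g(2rz)^\nu}\ge\frac{\Psi^{1-\bar\gamma}}{A}.$$
In the rational case the last step holds because $z^{1-\nu}=\Psi^{1-\bar\gamma}$. In the exponential case it holds because $z=\Psi^{1-\bar\gamma}\le\Psi_0$.

Since $0<\bar\gamma\le1$, concavity gives
$$\Psi(v)^{\bar\gamma}-\Psi(v_+)^{\bar\gamma}\ge\bar\gamma\,\Psi^{\bar\gamma-1}\Delta\ge\bar\gamma/A.$$
The nonnegative quantity $\Psi^{\bar\gamma}$ is initially at most $\Psi_0^{\bar\gamma}$, and the lemma follows. ∎

### 4.2. Upper bound on $\Psi$ after a $\mu$-update

The function $w$ also replaces the second extremal problem.

**Lemma 4.5.** *If $\Psi(v)\le\tau$, then $\Psi(v/\sqrt{1-\theta})\le\Psi_0$.*

*Proof.* Let $\beta=1/\sqrt{1-\theta}$. We claim that
$$\sqrt{\psi(\beta t)}\le\beta\sqrt{\psi(t)}+\sqrt{\psi(\beta)},\qquad t>0. \tag{4.7}$$
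If $t<1$, then $t\le\beta t\le\beta$, so $\psi(\beta t)\le\max\{\psi(t),\psi(\beta)\}$ by convexity. If $t\ge1$, then $\beta t\ge\max\{t,\beta\}$, so
$$w(\beta t)(\beta t-1)=w(\beta t)\big(\beta(t-1)+(\beta-1)\big)\le\beta\,w(t)(t-1)+w(\beta)(\beta-1).$$
This proves (4.7). Squaring and summing over $t=v_i$ gives $\Psi(\beta v)\le2\beta^2\tau+2n\psi(\beta)$.

It remains to bound $\psi(\beta)$. By (SKF-c),
$$2\psi(\beta)\le2\int_1^\beta t^p\,dt\le\beta^2-1=\beta^2\theta.$$
Since $w(\beta)\le w(1)$ and $\beta-1\le\beta-1/\beta=\beta\theta$, we also have $2\psi(\beta)\le\psi''(1)\beta^2\theta^2$. These two bounds give the value $\Psi_0$ in (4.1). ∎

### 4.3. Proof of the Main Theorem

Since $1-\theta<e^{-\theta}$, there are at most $\lceil\frac1\theta\ln\frac{n\mu^0}\varepsilon\rceil$ outer iterations. Each starts with $\Psi(v)\le\tau$ and replaces $v$ by $v/\sqrt{1-\theta}$. Lemmas 4.2, 4.4 and 4.5 now show that the *Algorithm* is well defined and that (4.2) holds.

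Put $m=n$ for the long-step strategy and $m=\psi''(1)\ge1$ for the short-step strategy. By (4.1), $\Psi_0\le Bm$ for a constant $B\ge1$ that depends only on the constants of the strategy. Consequently,
$$\Psi_0^{\bar\gamma}\le Bm^\gamma,\qquad h(2r\Psi_0)\le(1+\ln 2B)\,h(rm),\qquad \frac1{\bar\gamma}=\frac{\max\{1,\gamma\}}{\gamma}\le\frac{1+\nu}\gamma .$$
Substituting these into (4.2), with $1/\theta=O(1)$ or $1/\theta=O(\sqrt n)$, gives (i) and (ii). Neither (EKF-d) nor (SKF-e) has been used. ∎

**Remark 4.6.** Counting the outer iterations as well at most doubles (4.2), since (SKF-b) at $t=1$ gives $c\ge\psi''(1)\ge1$.

**Remark 4.7.** As Vieira [10] pointed out, the stopping rule does not directly bound $x^Ts$. Here Lemma 4.3 shows that the output satisfies
$$x^Ts=\mu\|v\|^2<\varepsilon\big(1+3\tau^{1/(p+1)}/\sqrt n\big)^2.$$
With either strategy, requiring $x^Ts\le\varepsilon$ therefore adds at most $\ln n+O(1)$ to the logarithm in Theorem 4.1.

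## 5. Concluding remarks

We have proved the main theorem of [3] directly from the definitions, for the same algorithm and the same steplength. Lemmas 4.2 and 4.3 recover the constants of [3, Lemmas 4.9 and 4.8]. Lemma 4.5 gives up the sharp value of the second extremal problem but keeps the orders of magnitude that the theorem needs.

Applying the theorem to a given kernel function also becomes easier. One need not check (EKF-d), for which Lemmas 3.5 and 3.6 of [3] were developed. Nor need one check (SKF-e), which in fact follows from (SKF-d) by the estimate of $\psi(1+u)$ in the proof of Lemma 4.3.

Conditions (SKF-a) and (SKF-b) enter the proof only in Lemma 4.4. For other barrier terms, such as trigonometric ones, only that lemma has to be adapted, provided the remaining conditions hold.

## Appendix A. Dependence of the hidden constants on $\sigma/\eta$

Let $n\ge2$. We show that the constants in Theorem 4.1 can be taken independent of $\nu=\sigma/\eta$, except in part (ii) with an exponential barrier term and $r\psi''(1)<\frac32$. We then show that this case admits no such constant.

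**Removing the dependence.** Let $B$ and $m$ be as in Section 4.3, and let $z$ be the value chosen in Lemma 4.4. Apply (4.6) with $z/(2B)$ in place of $z$. Since $1\le z\le Bm$, we now have
$$y=1+\frac{rz}{3B}\le\min\Big\{\frac43rz,\ 1+\frac{rm}3\Big\}.$$
In the rational case we may therefore take $A=192B^2Kcr\,(4r/3)^\nu$. Compared with $h^\nu=(2r)^\nu$, this gains a factor $(2/3)^\nu$, which absorbs the factor $1+\nu$ of Section 4.3. In the exponential case $\bar\gamma=\gamma$. If also $rm\ge\frac32$, then $y\le rm$, and we may take $A=192B^2Kcr\,h(rm)^\nu$.

**An example for the remaining case.** Let $k\ge3$, $a=1+1/k$, $\ell=(k+1)(k+2)$ and $E=e^{k(1/t-1)}$. Define $\psi$ by $\psi(1)=0$ and
$$\psi'(t)=\begin{cases}-\dfrac ak\,(E-1),&t\le1,\\[6pt] t-1+\dfrac{1-e^{-\ell(t-1)}}{k\ell},&t\ge1.\end{cases}$$
Both pieces give $\psi''(1)=a$ and $\psi'''(1)=-\ell/k$, so $\psi$ is a three times differentiable kernel function. We check that it is an SKF with an exponential barrier term and parameters $p=r=\eta=1$, $c=2$, $\sigma=2k+2$.

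* For $t\ge1$ we have $\psi'''<0$ and $t-1\le\psi'<t<t\psi''$. This gives (SKF-c)–(SKF-e). It also shows that $t\psi''/\psi'$ is strictly decreasing for $t>1$, which is (EKF-d).
* For $t\le1$ we have $\psi''=aE/t^2$ and $\psi'''=-aE(k+2t)/t^4$. Since $k+2t\le2k$, conditions (EKF-a)–(EKF-c) follow.
* Condition (SKF-a) follows from $(e^{ku}-1)/k\ge e^u-1$ with $u=1/t-1$.
* For (SKF-b), use $E\le t^{-2k}$ if $\frac12\le t\le1$, and $E\le k(1-\psi')\le t^{-2k}(1-\psi')$ if $t\le\frac12$.

Here $h(r\psi''(1))^\nu\le(1+1/k)^{2k+2}\le e^3$. For $\kappa=0$ and $\mu^0=1$, the expression in (ii) is thus at most an absolute constant times $\sqrt n\ln(n/\varepsilon)$.

Now run the *Algorithm* with $M=I$, $\kappa=0$, $q=0$ and $x^0=s^0=\mathbf e$. Then $v_+=v-\frac12\tilde\alpha\nabla\Psi(v)$, and all components of $v$ are equal. They remain at least $1$, because $\tilde\alpha\le1/\psi''(1)$ and $\psi'(t)\le\psi''(1)(t-1)$ for $t\ge1$. Since $\psi''(\bar t)\ge k|\psi'(\bar t)|=2kG$, one inner iteration lowers $v_1$, and hence $\ln v_1$, by at most $1/(4k\sqrt n)$.

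The outer iterations raise $\ln v_1$ by at least $\frac12\ln(n/\varepsilon)$ in total. At termination $\frac n2(v_1-1)^2\le\Psi(v)\le\tau$, so $\ln v_1\le\sqrt{2\tau/n}$. Therefore
$$N\ge2k\sqrt n\,\ln\frac n\varepsilon-4k\sqrt{2\tau},$$
and the constant in (ii) must grow with $\sigma/\eta=2k+2$.
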